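# A Short Proof of Off-Policy Prediction for Knowledge-Seeking Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orseau, Lattimore and Hutter showed that a Bayesian agent maximising expected information gain comes to predict the outcome of every policy, including those it never follows. We give a short proof of this theorem. One comparison of two policies bounds the off-policy error by the tail of the series defining the agent's value. This settles non-summable discounting without any information theory, and summable discounting needs only a three-line entropy estimate in addition. The proof works for every countable class and every prior. In particular it covers priors of infinite entropy, for which a limit in the original argument can fail.

**Keywords:** Knowledge-seeking agents; information gain; off-policy prediction; Bayesian mixtures.

## 1 Introduction

A Bayesian agent learns to forecast the results of its own behaviour, but it may remain ignorant of what other behaviour would bring. Orseau [Ors11] introduced universal agents whose only aim is to learn about their environment. Orseau, Lattimore and Hutter [OLH13] extended them to stochastic environments. Their main result [OLH13, Thm. 7] is that the prediction error of the optimal knowledge-seeking agent vanishes in expectation, uniformly over all policies that could be followed from the current history.

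The original proof, which is the only one we know of, divides by the posterior weight of the true environment, invokes time consistency [LH11] and changes measure twice. It then reuses the proof of an on-policy theorem, which rests on an infinite-horizon chain rule, Solomonoff's bound [Sol78] and the exchange of a limit with a sum over environments. The exchange is valid for priors of finite entropy, but not in general.

Several later papers treat related questions. Cohen et al. [CCH19] prove off-policy prediction for a different agent under a prior of finite entropy. Leike et al. [LLOH16, Lem. 5] show that the posterior-averaged total variation distance vanishes on-policy. Viteri et al. [VGB26] contrast the theorem with another criterion for exploration.

The proof below works with the value at the empty history only, so posterior weights never appear. Both of its ideas have precedents. The first is to splice policies, as in the usual argument for Bellman's principle of optimality [Bel57]. The second is to replace the unknown environment by a label with finitely many values. Kujala [Kuj16, Lem. 2.2 and 2.3] uses this device to show that information gain vanishes in compact equicontinuous models. Here the error of the replacement is controlled by small prior mass and the finite alphabet, and a similar estimate appears in [BG26, Lem. 36]. Our contribution is to show that these two steps suffice.

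Section 2 fixes notation and Section 3 contains the whole proof. Section 4 examines the hypotheses through an example and compares the two proofs. Section 5 concludes.

## 2 Notation

**Sequences.** The setting is that of [OLH13]. The sets $\mathcal A$ of actions and $\mathcal O$ of observations are finite, and $\mathcal H:=\mathcal A\times\mathcal O$. Histories are written $h_{1:n}=h_1\dots h_n\in\mathcal H^n$, with $h_{<t}:=h_{1:t-1}$.

**Environments and policies.** A policy $\pi$ maps each finite history to an action. An environment $\nu$ maps a history and an action to a probability distribution on $\mathcal O$. Their interaction has law $P^\pi_\nu$ and expectation $\mathbb E^\pi_\nu$. The set $\Pi(h)$ consists of the policies that choose the actions recorded in $h$. The probability $P^\pi_\nu(h)$ is the same for all $\pi\in\Pi(h)$.

**Bayesian mixture.** The class $\mathcal M=\{\nu_1,\nu_2,\dots\}$ is finite or countably infinite, with prior weights $w_\nu>0$ of sum at most 1. The mixture is $P^\pi_\xi:=\sum_\nu w_\nu P^\pi_\nu$. Rescaling $w$ changes neither the conditional probabilities of the mixture nor the optimal policies, so we take $\sum_\nu w_\nu=1$.

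**Discounting.** A discount vector is a sequence $\gamma_t\in[0,1]$. Put $\Gamma_n:=\sum_{t\ge n}\gamma_t$ if $\gamma$ is summable, and $\Gamma_n:=1$ if it is not. The theorem divides by $\Gamma_n$, so it is understood that $\Gamma_n>0$.

**Entropy.** Logarithms have base 2. Let $X,Y,Z$ be discrete random variables, where $X$ takes at most $N$ values and $Y$ takes finitely many. Write $\mathrm{Ent}(X\mid Z):=-\mathbb E\log P(X\mid Z)$. The proof uses only the following textbook facts [CT06, Ch. 2]:

$$\mathrm{Ent}(X,Y\mid Z)=\mathrm{Ent}(Y\mid Z)+\mathrm{Ent}(X\mid Y,Z),\tag{1}$$

$$0\le \mathrm{Ent}(X\mid Y,Z)\le \mathrm{Ent}(X\mid Z)\le\log N.\tag{2}$$

## 3 Knowledge-Seeking Agent

**Prediction error.** Let $\mathrm D$ be a distance between distributions on $\mathcal H$ with $0\le \mathrm D\le\mathrm{KL}$, where $\mathrm{KL}(p\|q):=\sum_x p(x)\log\frac{p(x)}{q(x)}$. When $P^\pi_\nu(h)>0$, let $d^\pi_\nu(h)$ be the distance $\mathrm D$ between the laws of the next interaction under $P^\pi_\nu(\cdot\mid h)$ and $P^\pi_\xi(\cdot\mid h)$. It depends on $\pi\in\Pi(h)$ only through the action $\pi(h)$. The discounted error after $h\in\mathcal H^n$ is

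$$\mathrm D_{h,\gamma}(P^\pi_\nu\|P^\pi_\xi):=\sum_{t>n}\gamma_t\,\mathbb E^\pi_\nu\big[d^\pi_\nu(h_{<t})\,\big|\,h_{1:n}=h\big].\tag{3}$$

**Value.** The value of [OLH13, Def. 1] is the prior average of (3) at the empty history. All terms are non-negative, so we may group them by time step.

**Definition 1.** *The gain of $\pi$ at time $t$ and the value of $\pi$ are*

$$g^\pi_t:=\sum_{\nu\in\mathcal M}w_\nu\,\mathbb E^\pi_\nu\, d^\pi_\nu(h_{<t}),\qquad\qquad V^\pi_\gamma:=\sum_{t\ge1}\gamma_t\,g^\pi_t .$$

*An optimal policy $\pi^*$ is one with $V^{\pi^*}_\gamma=\sup_\pi V^\pi_\gamma<\infty$.*

As in [OLH13, Table 1 and Sec. 6], no optimal policy is deemed to exist when the supremum is infinite. Proposition 4 shows that the theorem requires this convention.

**Learning.** We first show that the gain dies out under every policy. This is needed only for summable discount vectors.

**Lemma 2 (Vanishing gain).** *For every policy $\pi$, $\lim_{t\to\infty}g^\pi_t=0$.*

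*Proof.* Draw an index $J$ with $P(J=j)=w_{\nu_j}$ and run $\pi$ in $\nu_J$. The history then has law $P^\pi_\xi$, and its law given $J$ is $P^\pi_{\nu_J}$. Fix $m$, and put $J_m:=\min\{J,m\}$ and $\varepsilon_m:=P(J\ge m)\log|\mathcal H|$. Then

$$\begin{aligned}
g^\pi_t&\overset{(a)}\le \mathrm{Ent}(h_t\mid h_{<t})-\mathrm{Ent}(h_t\mid h_{<t},J)\\
&\overset{(b)}\le \mathrm{Ent}(h_t\mid h_{<t})-\mathrm{Ent}(h_t\mid h_{<t},J_m)+\varepsilon_m\\
&\overset{(c)}= \mathrm{Ent}(J_m\mid h_{<t})-\mathrm{Ent}(J_m\mid h_{1:t})+\varepsilon_m .
\end{aligned}$$

Here (a) holds because $\mathrm D\le\mathrm{KL}$ gives $g^\pi_t\le\mathbb E\log\frac{P(h_t\mid h_{<t},J)}{P(h_t\mid h_{<t})}$. For (b), compare the two subtracted entropies. The event $J<m$ contributes equally to both, and by (2) the event $J\ge m$ contributes between $0$ and $\varepsilon_m$ to each. For (c), expand $\mathrm{Ent}(J_m,h_t\mid h_{<t})$ by (1) in both orders.

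By (2), the sequence $\mathrm{Ent}(J_m\mid h_{<t})$ is non-increasing and lies in $[0,\log m]$, so its successive differences tend to zero. Hence $\limsup_t g^\pi_t\le\varepsilon_m$, and $\varepsilon_m\to0$ as $m\to\infty$. ∎

**Theorem 3 (Off-policy prediction [OLH13, Thm. 7]).** *Let $\gamma$ be any discount vector, summable or not, and let $\pi^*$ be an optimal policy for a distance $\mathrm D\le\mathrm{KL}$. Then for every $\mu\in\mathcal M$,*

$$\lim_{n\to\infty}\Gamma_n^{-1}\,\mathbb E^{\pi^*}_\mu\sup_{\pi\in\Pi(h_{1:n})}\mathrm D_{h_{1:n},\gamma}(P^\pi_\mu\|P^\pi_\xi)=0 .$$

*Proof.* Fix $n$. For each $h\in\mathcal H^n$ with $P^{\pi^*}_\mu(h)>0$, choose any $\pi_h\in\Pi(h)$. Let $\sigma$ be the policy that acts as $\pi_h$ on each such $h$ and its extensions, and as $\pi^*$ everywhere else. Summing over these $h$,

$$w_\mu\sum_h P^{\pi^*}_\mu(h)\,\mathrm D_{h,\gamma}(P^{\pi_h}_\mu\|P^{\pi_h}_\xi)
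\overset{(a)}=\sum_{t>n}\gamma_t\,w_\mu\mathbb E^\sigma_\mu\, d^\sigma_\mu(h_{<t})
\overset{(b)}\le\sum_{t>n}\gamma_t\,g^\sigma_t
\overset{(c)}\le\sum_{t>n}\gamma_t\,g^{\pi^*}_t .$$

Here (a) is (3) averaged over $h$, since $\sigma$ follows $\pi^*$ for $n$ steps and $\pi_h$ afterwards. Step (b) adds the non-negative terms with $\nu\ne\mu$. Step (c) is the inequality $V^\sigma_\gamma\le V^{\pi^*}_\gamma$ with the first $n$ terms cancelled, these being equal because the two policies agree for $n$ steps.

The finitely many $\pi_h$ were chosen independently of each other. Taking the supremum over each gives

$$w_\mu\,\mathbb E^{\pi^*}_\mu\sup_{\pi\in\Pi(h_{1:n})}\mathrm D_{h_{1:n},\gamma}(P^\pi_\mu\|P^\pi_\xi)\;\le\;\sum_{t>n}\gamma_t\,g^{\pi^*}_t.\tag{4}$$

If $\gamma$ is not summable, then $\Gamma_n=1$ and the right side is the tail of the convergent series $V^{\pi^*}_\gamma$. If $\gamma$ is summable, then the right side is at most $\Gamma_n\sup_{t>n}g^{\pi^*}_t$, and the supremum tends to zero by Lemma 2. ∎

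## 4 Examples and Remarks

Nothing in this section is needed for the proof.

**Infinite value.** Finiteness of the value is automatic for summable $\gamma$, because step (a) of Lemma 2 gives $g^\pi_t\le\log|\mathcal H|$. It is also automatic for priors of finite entropy [OLH13, Thm. 3]. In the remaining case it cannot be dropped from the definition of $\pi^*$. The example below adapts the environments of [OLH13, Prop. 12] and resembles the alarm of [VGB26].

**Proposition 4.** *Let $\mathrm D=\mathrm{KL}$ and $\gamma_t=1$ for all $t$. There are a class, a prior and a policy of infinite value for which the conclusion of Theorem 3 fails.*

*Proof.* Take $\mathcal A=\mathcal O=\{0,1\}$. Let $p$ be the distribution on $\{1,2,\dots\}\cup\{\infty\}$ with $p_\infty=1/2$ and with $p_k$ proportional to $1/(k\log^2(k+1))$ for finite $k$. For each $k$ and each bit $b$, the environment $\nu_{k,b}$ has weight $p_k/2$. It answers action 0 with observation 1 at time $k$ and with 0 at all other times. It always answers action 1 with $b$.

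Let $\pi$ always take action 0. After $t-1$ zeros, the mixture gives the observation 1 probability at most $p_t/p_\infty=2p_t$, whereas $\nu_{t,0}$ and $\nu_{t,1}$ give it probability 1. Therefore

$$V^\pi_\gamma=\sum_{t\ge1}g^\pi_t\ge\sum_{t\ge1}p_t\log\frac1{2p_t}=\infty .\tag{5}$$

However, the history is independent of $b$. After any number of steps, a policy that takes action 1 next has a prediction error of one bit. The expression under the limit in Theorem 3, with $\pi$ in place of $\pi^*$, is thus at least 1 for every $n$. ∎

**Comparison with the original proof.** Line $(\star)$ of [OLH13] discards the discount. In our notation, it bounds the normalised error by $w_\mu^{-1}\sum_{t>n}g^{\pi^*}_t$, with the gains computed for $\mathrm{KL}$. This bound need not tend to zero. Delete action 1 and the bit $b$ from the example, and take a summable $\gamma$. The only policy is then optimal, but by (5) the bound is infinite for every $n$.

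Inequality (4) keeps the discount, so it is enough that the gains tend to zero. The distinction matters because Solomonoff's prior has infinite entropy [OLH13, Prop. 11]. Table 1 lists what each proof uses.

**Table 1.** Ingredients of the two proofs.

| Step | [OLH13] | This paper |
|---|---|---|
| From off-policy to on-policy | Division by the posterior, time consistency, two changes of measure | $V^\sigma_\gamma\le V^{\pi^*}_\gamma$ |
| Non-summable $\gamma$ | Infinite-horizon chain rule, Solomonoff's bound, exchange of limit and sum | Tail of a convergent series |
| Summable $\gamma$ | As for non-summable $\gamma$ | Lemma 2 |

**Other distances.** The assumption $\mathrm D\le\mathrm{KL}$ entered only in Lemma 2. For non-summable $\gamma$, Theorem 3 therefore holds for every non-negative $\mathrm D$ that admits an optimal policy. This includes the absolute distance, which the original statement excludes.

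## 5 Conclusion

A knowledge-seeking agent is rewarded for the prior average of the errors that Theorem 3 measures. If some continuation were badly predicted in the true environment, the agent could switch to it and collect a $w_\mu$ share of that error as value. An optimal agent already collects at least as much, which is inequality (4). The theorem follows because its remaining value, divided by $\Gamma_n$, tends to zero.
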